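# Domains of Size Δ + O(1) Suffice for Two Overlapping AllDifferent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each value occurs in at most Δ domains of any one constraint. A single AllDifferent constraint then has a solution as soon as every domain has Δ values. We ask how many values are needed when two such constraints share variables. The simultaneous Hall condition of Bessiere et al. predicts Δ, whereas general matching theorems give about 2Δ. We prove that Δ + C values suffice, where C is an absolute constant. For every Δ ≥ 2, Δ values are too few in general, although they are enough for interval domains. For any fixed pattern of overlaps between constraints, we determine the required domain size up to an additive constant that depends on the pattern. The proof reduces all of Hall's inequalities to three matrix norm bounds, and then uses a recent signing theorem of Akbas and Sra. It establishes existence only. With O(log n) spare values for n variables, it gives a randomized polynomial time algorithm.

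## 1 Introduction

A simple count often shows that an AllDifferent constraint is satisfiable. If each of a student's exams is offered on at least Δ days, and no day offers more than Δ of them, then Hall's theorem provides a timetable. Now take two students who must sit their common exams together, and suppose that the same count holds for each of them. How many extra days per exam does this coordination cost?

Bessiere, Katsirelos, Narodytska, Quimper and Walsh (2010) studied this conjunction as a *simultaneous matching* problem, which is NP-complete (Kutz et al. 2008). They proposed an extension of Hall's condition, according to which coordination would cost nothing. Their condition is necessary, but Fockaert, Janssens and Demoen (2013) showed that it is not sufficient. To our knowledge, the true cost has not been studied.

General tools double the domain size. Hall's theorem applied to all variables together asks for 2Δ values. So does the degree form of the Aharoni–Haxell theorem (2000; see also Aharoni, Berger and Joó 2026). The list colouring theorem of Reed and Sudakov (2002) asks for (2 + o(1))Δ values, since assigning a shared variable can conflict with 2Δ − 2 other assignments.

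The closest work is that of Boyadzhiyska, Lang, Lo and Molloy (2024), who simultaneously edge-colour two graphs of maximum degree Δ from lists of size Δ + o(Δ). Their Δ bounds the size of a whole constraint, while our constraints may be arbitrarily large. As they do, we first allot each value to compatible types of variables. However, independent random allotments fluctuate by about √Δ, so they do not give a constant. Rounding with small additive error is known for one matroid with linear side constraints (Király, Lau and Singh 2012; Bansal and Nagarajan 2015). Here we must satisfy three exponentially large families of Hall inequalities at once.

Our main result is that **the cost of coordinating two constraints is bounded by an absolute constant**. The bound does not depend on Δ, on the number of variables, or on the size of the overlap. It follows from a rounding theorem for fractional simultaneous matchings, which applies to every overlap pattern.

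The new ingredient is a spectral sufficient condition for Hall's inequalities. We attach to the fractional matching a random walk that is killed by spare capacity. A constant number of spare values bounds the Green's function of this walk in every graph. This lets us apply a matrix signing theorem from the preprint of Akbas and Sra (2026), which builds on the proof of the Komlós conjecture by Guo, Fang and Lu (2026).

## 2 Formal background

**Constraint programming.** An instance has a finite set $A$ of variables, a finite set $B$ of values, domains $D(X)\subseteq B$, and scopes $S_1,\dots,S_k$ that cover $A$. A *solution*, or *simultaneous matching*, gives each variable a value from its domain so that the values within each scope are distinct. For $k=2$ we call the scopes $S$ and $T$. An instance is *domain consistent* if each value in each domain is taken by that variable in some solution.

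**Definition 1.** The *degree* of a value is $\deg(v)=\max_i|\{X\in S_i: v\in D(X)\}|$. The degree of an instance is the largest degree of a value.

**Definition 2.** The *type* of $X$ is $\{i: X\in S_i\}$, and $A_\tau$ is the set of variables of type $\tau$. A *pattern* $\mathcal H$ is a family of $q\ge1$ nonempty subsets of $\{1,\dots,k\}$. An instance has pattern $\mathcal H$ if all its types belong to $\mathcal H$. A *packing* is a possibly empty family of pairwise disjoint members of $\mathcal H$.

In a solution, the types that use a given value form a packing. Let $\Pi\subseteq\mathbb R^{\mathcal H}$ be the convex hull of the indicator vectors of packings. For $w\ge0$, let $\chi(w)=\min\{\lambda\ge0:w\in\lambda\Pi\}$. This function is monotone, subadditive and positively homogeneous. Put

$$\rho=\max\Big\{\chi(w): w\ge0,\ \sum_{\tau\ni i}w_\tau\le1\text{ for all }i\Big\},\qquad \kappa=\chi(\mathbf 1)\le q .$$

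The *sunflower* on $k\ge2$ scopes has the types $\{1,\dots,k\},\{1\},\dots,\{k\}$. Variables of the first type are *shared*. Here $\chi(w)=w_{\{1,\dots,k\}}+\max_i w_{\{i\}}$, so $\rho=1$, $\kappa=2$ and $q=k+1$. Two constraints always form a sunflower.

**Graph theory.** For $P\subseteq A$, let $N(P)$ be the union of the domains in $P$. By Hall's theorem (1935), a set of variables can be matched into $W\subseteq B$ iff each of its subsets $P$ has $|N(P)\cap W|\ge|P|$. For two constraints, write $P^S=P\setminus T$ and $P^T=P\setminus S$. The simultaneous Hall condition of Bessiere et al. is

$$|N(P)|+|N(P^S)\cap N(P^T)|\ge|P|\qquad\text{for all }P\subseteq A.$$

It holds whenever the degree is at most $\Delta$ and all domains have at least $\Delta$ values. Indeed, a value of $N(P^S)\cap N(P^T)$ lies in at most $2\Delta$ domains of $P$, and any other value lies in at most $\Delta$.

**Running example.** Six exams are offered over four days.

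| | | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $S\setminus T$ | $X_1$ | | ∗ | ∗ | |
| | $X_2$ | ∗ | | | ∗ |
| $S\cap T$ | $Y_1$ | ∗ | ∗ | | |
| | $Y_2$ | | | ∗ | ∗ |
| $T\setminus S$ | $Z_1$ | ∗ | | ∗ | |
| | $Z_2$ | | ∗ | | ∗ |

The degree and all domain sizes are 2, so the simultaneous Hall condition holds. Yet each of the four ways to schedule $Y_1$ and $Y_2$ uses up the domain of another exam.

**Discrepancy theory.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The unit coordinate vectors are $e_i$.

**Theorem 1 (Akbas and Sra 2026).** *There are absolute constants $\eta,C_1>0$ with the following property. Let $F$ be a linear map from $\mathbb R^m$ to real symmetric matrices with $\|\sum_iF(e_i)^2\|\le\eta$. Let $u_1,\dots,u_m\in\mathbb R^m$ satisfy $\|u_i\|_2^2+C_1\|F(u_i)\|_F^2<1/9$. Then there are signs $s_i\in\{-1,1\}$ with $\|F(\sum_is_iu_i)\|<1$.*

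This combines two statements of that paper. Lemma 3.3, with $t=1$, gives a density on $\{z:\|F(z)\|<1\}$ whose Fisher information in direction $u$ is at most $\|u\|_2^2+C_1\|F(u)\|_F^2$. Proposition 3.2 turns that density into signs. We use the theorem after a change of coordinates.

**Lemma 1.** *There is an absolute integer $c_0\ge1$ with the following property. Let $H$ be a linear map from $\mathbb R^m$ to real symmetric matrices. Let $M\succ0$ have all diagonal entries at most 2, and let $g$ be a centred Gaussian vector with covariance $M^{-1}$. Suppose that $\sigma>0$ satisfies $\|\mathbb E\,H(g)^2\|\le\sigma^2$ and $\|H(e_i)\|_F\le\sigma$ for all $i$. Then some $s\in\{-1,1\}^m$ has $\|H(s)\|\le c_0\sigma$.*

*Proof.* Choose $c_0$ with $36/c_0^2\le\eta$ and $C_1/c_0^2<1/18$. Put $F(z)=6H(M^{-1/2}z)/(c_0\sigma)$ and $u_i=M^{1/2}e_i/6$. Then

$$\sum_iF(e_i)^2=\frac{36\,\mathbb E\,H(g)^2}{c_0^2\sigma^2},\qquad \|u_i\|_2^2\le\frac1{18},\qquad F(u_i)=\frac{H(e_i)}{c_0\sigma}.$$

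Apply Theorem 1. ∎

We fix the absolute constant $K_0=2880\,c_0^2$.

## 3 Rounding simultaneous matchings

A *fractional assignment* is a function $f\ge0$ on $A\times B$ such that $\sum_vf(X,v)=1$ for each $X$, and $f(X,v)=0$ for $v\notin D(X)$. For each value $v$, define the load vector $\ell(v)\in\mathbb R^{\mathcal H}$ and the largest weight $\varepsilon_v$ by

$$\ell_\tau(v)=\sum_{X\in A_\tau}f(X,v),\qquad \varepsilon_v=\max_{X\in A}f(X,v).$$

The natural linear relaxation requires $\chi(\ell(v))\le1$. For two constraints, this says that each scope puts weight at most 1 on $v$. We show that a solution exists if each value also has room for a fixed multiple of its largest weight.

**Theorem 2.** *An instance with pattern $\mathcal H$ has a solution if it has a fractional assignment with*

$$\chi(\ell(v))+K_0\,q\,\kappa\,\varepsilon_v\le1\qquad\text{for all }v\in B.$$

Throughout this section, $K=K_0q$. We delete the values with $\varepsilon_v=0$ and set

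$$y_{\tau v}=\ell_\tau(v)+K\varepsilon_v>0 .$$

By subadditivity, $(y_{\tau v})_{\tau\in\mathcal H}\in\Pi$ for each $v$. We will round each of these vectors to a single packing, so that every type can be matched into the values allotted to it.

### 3.1 A spectral Hall condition

Fix a type $\tau$ with $A_\tau\ne\emptyset$, and write $y_v$ for $y_{\tau v}$. Define vectors in $\mathbb R^{A_\tau}$ by

$$a_v(X)=\frac{f(X,v)}{y_v},\qquad \gamma=\sum_v\varepsilon_va_v .$$

Since $\varepsilon_v\le y_v/K$, we have

$$\sum_vy_va_v=\mathbf 1,\qquad \|a_v\|_1=1-\frac{K\varepsilon_v}{y_v},\qquad \|a_v\|_\infty\le\frac1K,\qquad 0<\gamma(X)\le\frac1K. \tag{1}$$

Next define the symmetric matrices

$$\Gamma=\operatorname{diag}(\gamma),\qquad Q=\sum_vy_va_va_v^{\top},\qquad L_v=\operatorname{diag}(a_v)-a_va_v^{\top},\qquad L=I-Q=\sum_vy_vL_v .$$

As $\|a_v\|_1\le1$, the Cauchy–Schwarz inequality gives $0\preceq L_v\preceq\operatorname{diag}(a_v)$.

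The matrix $Q$ describes a walk that moves from a variable through a value to another variable, and dies if it enters the spare capacity $K\varepsilon_v$. At each step, dying is at least $K$ times as likely as moving to any specified variable. The next lemma records the consequence.

**Lemma 2.** *We have $L\mathbf 1=K\gamma$ and $L\succeq K\Gamma\succ0$. Let $G=L^{-1}$. For all $X,Y\in A_\tau$,*

$$0\le Q(X,Y)\le\gamma(X),\qquad 0\le(G-I)(X,Y)\le 1/K .$$

*Proof.* By (1), $L\mathbf 1=\sum_vy_v(1-\|a_v\|_1)a_v=K\gamma$. Hence

$$z^{\top}Lz=\tfrac12\sum_{X,Y}Q(X,Y)\big(z(X)-z(Y)\big)^2+K\sum_X\gamma(X)z(X)^2,$$

which gives $L\succeq K\Gamma$. Also $Q(X,Y)=\sum_va_v(X)f(Y,v)\le\gamma(X)$.

The matrix $Q$ is nonnegative with row sums below 1, so $G=\sum_{t\ge0}Q^t$ is entrywise nonnegative. Finally, $G-I=GQ$, and

$$(GQ)(X,Y)\le\sum_ZG(X,Z)\gamma(Z)=(G\gamma)(X)=1/K.\qquad∎$$

For a rounding error $\delta\in\mathbb R^B$, let $a(\delta)=\sum_v\delta_va_v$. We measure $\delta$ by three linear maps:

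$$\begin{aligned}
\Phi_1(\delta)&=G^{1/2}\Big(\sum_v\delta_vL_v\Big)G^{1/2},\\
\Phi_2(\delta)&=\operatorname{diag}\big(a(\delta)\big),\\
\Phi_3(\delta)&=G^{1/2}\operatorname{diag}\big(Qa(\delta)\big)\,G^{1/2}.
\end{aligned}$$

Note that $\Phi_1(y)=\Phi_2(y)=I$.

**Lemma 3 (Spectral Hall condition).** *Let $W\subseteq B$ and $\delta=\mathbf 1_W-y$. If $\|\Phi_r(\delta)\|\le1/4$ for $r=1,2,3$, then $A_\tau$ can be matched into $W$.*

*Proof.* Take $P\subseteq A_\tau$. Put $z=\mathbf 1_P$, $E=z^{\top}Lz$ and $p_v=\langle a_v,z\rangle$. As $z$ is a 0/1 vector, $z^{\top}L_vz=p_v-p_v^2$. The quantity $2p_v-p_v^2$ is at most 1, and it vanishes outside $N(P)$. Therefore

$$\begin{aligned}
|N(P)\cap W|&\ge\sum_v(y_v+\delta_v)\big(p_v+z^{\top}L_vz\big)\\
&=|P|+E+z^{\top}\Big(\sum_v\delta_vL_v\Big)z+\langle Lz,a(\delta)\rangle+\langle z,Qa(\delta)\rangle ,
\end{aligned}\tag{2}$$

where we used (1) and $I=L+Q$. We bound the three error terms.

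The first is at least $-E/4$, because $\|\Phi_1(\delta)\|\le1/4$.

For the second, $Lz$ is nonnegative on $P$, where its entries sum to $E$, and it is nonpositive elsewhere. The sum of all its entries is $K\langle z,\gamma\rangle\ge0$. So $\|Lz\|_1\le2E$. Since $\|a(\delta)\|_\infty=\|\Phi_2(\delta)\|\le1/4$, the second term is at least $-E/2$.

The third equals $z^{\top}\operatorname{diag}(Qa(\delta))z$, again because $z$ is a 0/1 vector. It is at least $-E/4$, since $\|\Phi_3(\delta)\|\le1/4$.

Thus (2) is at least $|P|$, and Hall's theorem applies. ∎

We now estimate the quantities that Lemma 1 requires.

**Lemma 4.** *Let $v\in B$, and let $\delta$ be a centred Gaussian vector in $\mathbb R^B$.*

1. $\sum_{r=1}^3\|\Phi_r(e_v)\|_F^2\le5/K$.
2. *If $\operatorname{Cov}(\delta)\preceq\operatorname{diag}(w)$, then $\mathbb E\,\Phi_r(\delta)^2\preceq(2/K)\,\Phi_r(w)$ for $r=1,2$.*
3. *If $\operatorname{Cov}(Qa(\delta))\preceq q\Gamma$, then $\mathbb E\,\Phi_3(\delta)^2\preceq(2q/K)\,I$.*

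*Proof.* Let $b\ge0$ satisfy $\|b\|_1\le1$ and $\|b\|_\infty\le1/K$, and put $U_b=G^{1/2}\operatorname{diag}(b)G^{1/2}$. By Lemma 2, and since $K\ge3$,

$$\|U_b\|_F^2=\sum_{X,Y}b(X)b(Y)G(X,Y)^2\le\Big(1+\frac2K\Big)\|b\|_2^2+\frac{\|b\|_1^2}{K^2}\le\frac2K .$$

Moreover, $U_b$ is similar to the nonnegative matrix $G\operatorname{diag}(b)$, whose row sums are at most $2/K$. Hence $\|U_b\|\le2/K$.

These bounds apply to $b=a_v$. They also apply to $b=Qa_v$, since Lemma 2 gives

$$0\le Qa_v\le\gamma\ \text{ entrywise},\qquad \|Qa_v\|_1\le1. \tag{3}$$

**Part 1.** We have $0\preceq\Phi_1(e_v)\preceq U_{a_v}$, $\|\Phi_2(e_v)\|_F^2=\|a_v\|_2^2$ and $\Phi_3(e_v)=U_{Qa_v}$. The three contributions are at most $2/K$, $1/K$ and $2/K$.

**Part 2.** Let $\delta'$ be a centred Gaussian vector with covariance $\operatorname{diag}(w)-\operatorname{Cov}(\delta)$. Then

$$\mathbb E\,\Phi_r(\delta)^2\preceq\mathbb E\,\Phi_r(\delta)^2+\mathbb E\,\Phi_r(\delta')^2=\sum_vw_v\Phi_r(e_v)^2 .$$

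For $r=1,2$ we have $0\preceq\Phi_r(e_v)\preceq(2/K)I$, so $\Phi_r(e_v)^2\preceq(2/K)\Phi_r(e_v)$. Since $w\ge0$, the claim follows.

**Part 3.** Let $h=Qa(\delta)$, and let $\circ$ denote the entrywise product. By the Schur product theorem and Lemma 2,

$$\mathbb E\,[\operatorname{diag}(h)\,G\operatorname{diag}(h)]=G\circ\operatorname{Cov}(h)\preceq q\,(G\circ\Gamma)\preceq2q\,\Gamma\preceq\frac{2q}K\,L .$$

Multiply by $G^{1/2}$ on both sides. ∎

### 3.2 Allotting the values

We round by repeated halving, following Lovász, Spencer and Vesztergombi (1986). The normalization in $\Phi_1$ is the usual one from spectral sparsification (Spielman and Srivastava 2011). The map $\Phi_3$ needs more care, because its variance under independent signs can be large. We choose the matrix $M$ in Lemma 1 to control it.

*Proof of Theorem 2.* We restore the index $\tau$ on the objects of Section 3.1. For $\delta\in\mathbb R^{\mathcal H\times B}$, let $\Phi(\delta)$ be the block diagonal matrix with blocks $\Phi_{\tau,r}(\delta_\tau)$, for $r=1,2,3$ and all $\tau$ with $A_\tau\ne\emptyset$. Sums over types below range over these $\tau$.

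A *state of level $j$* gives each value a list of $2^j$ packings, with repetition allowed. Let $y^j_{\tau v}$ be the fraction of packings in the list of $v$ that contain $\tau$. Each vector $(y_{\tau v})_\tau$ lies in $\Pi$. So, for a large enough $J$, some state of level $J$ has $\|\Phi(y^J-y)\|\le1/8$.

We construct states of levels $J-1,\dots,0$ such that

$$\|\Phi(y^{j-1}-y^j)\|\le 2^{-j/2}/24 . \tag{4}$$

Since $\sum_{j\ge1}2^{-j/2}<3$, every state constructed in this way satisfies

$$\|\Phi(y^j-y)\|\le1/4 . \tag{5}$$

**One halving step.** Suppose that we have reached level $j\ge1$. Split each list into pairs, and number all the pairs $1,\dots,m$. If pair $i$ consists of the packings $\pi,\pi'$ at the value $v$, define $t_i\in\mathbb R^{\mathcal H\times B}$ by

$$t_i(\tau,v)=[\tau\in\pi]-[\tau\in\pi'],$$

with zeros at all other values. We keep $\pi$ if $s_i=1$ and $\pi'$ if $s_i=-1$. Let $V$ be the matrix with columns $t_i$. The resulting state satisfies

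$$y^{j-1}-y^j=2^{-j}\,Vs .$$

Let $V_\tau$ consist of the rows of $V$ that belong to $\tau$. Each of its columns is $0$ or $\pm e_v$ for some $v$, and at most $2^jy^j_{\tau v}$ columns equal $\pm e_v$. Hence

$$V_\tau V_\tau^{\top}\preceq 2^j\operatorname{diag}(y^j_\tau). \tag{6}$$

Define the matrices $R_\tau$ and $M$ by

$$R_\tau z=\Gamma_\tau^{-1/2}Q_\tau\,a_\tau(V_\tau z),\qquad M=I+\frac1q\sum_\tau R_\tau^{\top}R_\tau .$$

By (3), a nonzero column of $R_\tau$ has squared norm $\sum_X(Qa_v)(X)^2/\gamma(X)\le\|Qa_v\|_1\le1$. So the diagonal entries of $M$ are at most 2.

**Variance and Frobenius norm.** Let $H(z)=\Phi(Vz)$, and let $g$ be a centred Gaussian vector with covariance $M^{-1}$.

As $M^{-1}\preceq I$, the right side of (6) bounds $\operatorname{Cov}(V_\tau g)$. For $r=1,2$, Lemma 4(2) and (5) then give

$$\mathbb E\,\Phi_{\tau,r}(V_\tau g)^2\preceq\frac{2^{j+1}}K\Big(I+\Phi_{\tau,r}(y^j_\tau-y_\tau)\Big)\preceq\frac{5\cdot2^j}{2K}\,I .$$

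As $R_\tau^{\top}R_\tau\preceq qM$, we have $R_\tau M^{-1}R_\tau^{\top}\preceq qI$. Equivalently, $\operatorname{Cov}(Q_\tau a_\tau(V_\tau g))\preceq q\Gamma_\tau$. So Lemma 4(3) gives

$$\mathbb E\,\Phi_{\tau,3}(V_\tau g)^2\preceq\frac{2q}K\,I .$$

Finally, Lemma 4(1) gives $\|H(e_i)\|_F^2\le5q/K$.

Thus Lemma 1 applies with $\sigma^2=5q\,2^j/K=2^j/(24c_0)^2$. It yields signs with $\|H(s)\|\le2^{j/2}/24$, which proves (4).

**The solution.** At level 0, each value has one packing. Let $W_\tau$ be the set of values whose packing contains $\tau$. By (5) and Lemma 3, each $A_\tau$ can be matched into $W_\tau$.

Consider two variables in a common scope. If they have the same type, the matching of that type gives them distinct values. Otherwise their types $\tau\neq\tau'$ intersect, so $W_\tau\cap W_{\tau'}=\emptyset$. The union of the matchings is therefore a solution. ∎

## 4 Domain sizes for overlapping AllDifferent constraints

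**Definition 3.** Let $d_{\mathcal H}(\Delta)$ be the least $d$ such that every instance with pattern $\mathcal H$, degree at most $\Delta$ and all domains of size at least $d$ has a solution. We write $d_2(\Delta)$ for two constraints.

**Theorem 3.** *An instance with pattern $\mathcal H$ has a solution if $|D(X)|\ge\rho\deg(v)+K_0q\kappa$ for all $v\in D(X)$, and no domain is empty. Moreover,*

$$\rho\Delta-\kappa\ \le\ d_{\mathcal H}(\Delta)\ \le\ \lceil\rho\Delta+K_0q\kappa\rceil .$$

*Proof.* **Upper bound.** Let $f(X,v)=1/|D(X)|$ for $v\in D(X)$. Each scope puts weight at most $\deg(v)\varepsilon_v$ on $v$, so $\chi(\ell(v))\le\rho\deg(v)\varepsilon_v$. By hypothesis, $\varepsilon_v\le1/(\rho\deg(v)+K_0q\kappa)$. Apply Theorem 2.

**Lower bound.** Let $w$ attain the maximum that defines $\rho$. Create $n_\tau=\lfloor\Delta w_\tau\rfloor$ variables of each type $\tau$, all with the same domain of size $d$. The degree is at most $\Delta$. A solution writes the vector $(n_\tau)$ as a sum of $d$ indicator vectors of packings. Hence $\rho\Delta=\chi(\Delta w)\le\chi((n_\tau))+\chi(\mathbf 1)\le d+\kappa$. ∎

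We can now answer the question from the introduction. Let $C=6K_0$.

**Theorem 4.** *For every $\Delta\ge2$,*

$$\Delta+1\le d_2(\Delta)\le\Delta+C .$$

*Proof.* The upper bound is Theorem 3 with $\rho=1$, $q=3$ and $\kappa=2$.

For the lower bound, take indices modulo $\Delta$. Create $\Delta$ shared variables $Y_i$ with pairwise disjoint domains $\{u_i\}\cup B_i$, where $u_i\notin B_i$ and $|B_i|=\Delta-1$. Partition the values into blocks of size $\Delta$ in two further ways:

- The $S$-blocks are the sets $\{u_{i+1}\}\cup B_i$.
- The $T$-blocks are $\{u_1,\dots,u_\Delta\}$ and any $\Delta-1$ blocks that partition $\bigcup_iB_i$.

For each $S$-block, create $\Delta-1$ variables of $S\setminus T$ with that block as their domain. Do the same for the $T$-blocks and $T\setminus S$. The degree and all domain sizes equal $\Delta$.

In a solution, the shared variables use at most one value of each block. The $S$-blocks then show that $Y_i\in B_i$ implies $Y_{i+1}\in B_{i+1}$. So either $Y_i=u_i$ for all $i$, or $Y_i\in B_i$ for all $i$. In both cases $\Delta$ shared variables fall into fewer than $\Delta$ of the $T$-blocks, a contradiction. ∎

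**Running example.** Our timetable is the case $\Delta=2$ of this construction, with $u_1=1$, $B_1=\{2\}$, $u_2=3$ and $B_2=\{4\}$.

Theorem 4 also tells a solver when reasoning about the overlap cannot prune anything.

**Corollary 1.** *Suppose that two AllDifferent constraints have degree at most $\Delta$ and all domains have at least $\Delta+C+t$ values. Then every assignment to $t$ variables that violates neither constraint extends to a solution. For $t=1$, the conjunction is domain consistent.*

*Proof.* Delete the assigned variables and the at most $t$ values they use. Apply Theorem 3 to what remains. ∎

Theorem 3 covers larger conjunctions too. A sunflower of $k$ constraints needs $\Delta+O(k)$ values. This includes the pattern of three constraints in the experiments of Bessiere et al.

Some dependence on $k$ is unavoidable. Take $d$ shared variables with disjoint domains of size $d$. For each of their $d^d$ assignments, add a scope with one further variable, whose domain is the set of values that the assignment uses. The degree is 2, and there is no solution.

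Three arbitrary constraints need $\tfrac32\Delta+O(1)$ values. To see that $\rho=3/2$, use the packings $\{123\}$, $\{12,3\}$, $\{13,2\}$, $\{23,1\}$ and $\{1,2,3\}$. They give

$$\chi(w)\le w_{123}+w_{12}+w_{13}+w_{23}+\max(0,\ w_1-w_{23},\ w_2-w_{13},\ w_3-w_{12}).$$

If the maximum is positive, the right side is the load of one scope. Otherwise it is at most half the sum of the three loads. The choice $w_{12}=w_{13}=w_{23}=1/2$ attains $3/2$.

### 4.1 Interval domains

For the convex graphs on which Bessiere et al. concentrate, no spare value is needed. The proof rounds prefix sums, a standard device that also appears in the scheduling work of Baptiste and Schieber (2003).

**Theorem 5.** *A sunflower instance of degree at most $\Delta$ has a solution if every domain is an interval of at least $\Delta\ge1$ integers.*

*Proof.* Let $c(v)\le\Delta$ count the shared variables whose domain contains $v$. Put $h(t)=\sum_{v\le t}c(v)/\Delta$ and $W=\{v:\lfloor h(v)\rfloor>\lfloor h(v-1)\rfloor\}$. For every interval $I$, the number $|W\cap I|$ differs from $c(I)/\Delta$ by less than 1, where $c(I)=\sum_{v\in I}c(v)$.

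If $m$ shared variables have their domains inside $I$, then $m\Delta\le c(I)$, so $m\le|W\cap I|$. If $m$ unshared variables of one scope have their domains inside $I$, then $m\Delta\le\Delta|I|-c(I)$, so $m\le|I\setminus W|$.

For interval domains, it is enough to check Hall's condition on intervals. So the shared variables can be matched into $W$, and the other variables of each scope into its complement. ∎

### 4.2 Finding a solution

Theorem 1 is an existence result. We can replace it by older, algorithmic results at the price of logarithmic slack. Running times count operations in real arithmetic.

**Theorem 6.** *For each fixed pattern there is a constant $C'$ with the following property. If an instance has $n\ge2$ variables, degree at most $\Delta$ and all domains of size at least $\rho\Delta+C'\log n$, then a solution can be found in expected polynomial time.*

*Proof.* Given vectors of norm at most 1, the Gram–Schmidt walk samples signs in polynomial time so that the signed sum is $O(1)$-subgaussian (Bansal et al. 2018). In the setting of Lemma 1, apply it to the vectors $M^{1/2}e_i/\sqrt2$.

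By Talagrand's comparison inequality (Vershynin 2018, Section 8.6), the expected value of any seminorm of such a sum is at most a constant times its expected value on a standard Gaussian vector. Hence $\mathbb E\|H(s)\|=O(\mathbb E\|H(g)\|)$. Our matrices have order $3n$, so the bound for matrix Gaussian series gives $\mathbb E\|H(g)\|\le\sigma\sqrt{2\log(6n)}$ (Tropp 2015, Theorem 4.1.1).

By Markov's inequality, an expected constant number of trials achieves the conclusion of Lemma 1 with $c_0=O(\sqrt{\log n})$. The proofs of Theorems 2 and 3 then go through with $K_0=O(\log n)$.

There are only constantly many packings, and $\|\Phi_{\tau,r}(e_v)\|\le1$. So the initial state can be computed with $2^J=O(|B|)$, and every halving step has polynomial size. One bipartite matching per type completes the solution. ∎

### 4.3 A jump in complexity

One value below the threshold, the problem is already as hard as in general. The proof adapts the padding argument of Kratochvíl, Savický and Tuza (1993) for satisfiability.

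**Theorem 7.** *Fix $\Delta\ge3$ and let $d=d_2(\Delta)-1$. Satisfiability of two AllDifferent constraints is NP-complete on instances of degree at most $\Delta$ in which all domains have at least $d$ values.*

*Proof.* Membership in NP is clear.

**Degree 3.** Like Madarasi (2019), we start from three-dimensional matching with three parts of equal size, in which each element lies in one, two or three triples. This problem is NP-complete (Garey and Johnson 1979).

The values are the triples. Each element of the first part gives one shared variable. Each element of the second part that lies in $m$ triples gives $m-1$ variables of $S\setminus T$. The third part gives variables of $T\setminus S$ in the same way. The domain of a variable is the set of triples that contain its element.

The degree is at most 3. An assignment to the shared variables extends to a solution iff it uses each element of the other two parts at most once, that is, iff it is a perfect matching.

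**Padding.** Take an unsatisfiable instance of degree at most $\Delta$, with all domains of size at least $d$, and with as few variables as possible. By Theorem 4, $d\ge\Delta$. So this instance has a shared variable $Y$, since otherwise Hall's theorem would solve its two scopes separately.

Add a fresh value $u$ to $D(Y)$. By minimality, the resulting gadget is satisfiable. Every solution has $Y=u$, and since $Y$ is shared, no other variable can take $u$.

Now enlarge each domain of the degree 3 instance by $d$ such values, each from its own disjoint copy of the gadget. Merge the scopes of all copies into $S$ and $T$. Each added value $u$ has degree 2, all domains have at least $d$ values, and satisfiability is unchanged. The gadget has constant size, so the reduction is polynomial. ∎

## 5 Conclusions

The simultaneous Hall condition predicts that two AllDifferent constraints of degree Δ are satisfiable once all domains have Δ values. We have shown that this is true for intervals, false in general for every Δ ≥ 2, and never wrong by more than an absolute constant. For each fixed overlap pattern, instances with identical domains are the worst case up to an additive constant.

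Our constant comes from the signing theorem, and we have not estimated it. The lower bound leaves open whether Δ + 1 values always suffice for two constraints. It is also open whether a solution can be found in polynomial time with only constant slack, and how fast the slack must grow with the number of constraints in a sunflower.

## References

- Aharoni, R.; Berger, E.; and Joó, A. 2026. Global and local degree conditions for matchability. arXiv:2609.07161.
- Aharoni, R., and Haxell, P. 2000. Hall's theorem for hypergraphs. *J. Graph Theory* 35.
- Akbas, E., and Sra, S. 2026. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.
- Bansal, N.; Dadush, D.; Garg, S.; and Lovett, S. 2018. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
- Bansal, N., and Nagarajan, V. 2015. Approximation-friendly discrepancy rounding. arXiv:1512.02254.
- Baptiste, P., and Schieber, B. 2003. A note on scheduling tall/small multiprocessor tasks with unit processing time to minimize maximum tardiness. *J. Scheduling* 6.
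- Bessiere, C.; Katsirelos, G.; Narodytska, N.; Quimper, C.-G.; and Walsh, T. 2010. Propagating conjunctions of AllDifferent constraints. *AAAI*. arXiv:1004.2626.
- Boyadzhiyska, S.; Lang, R.; Lo, A.; and Molloy, M. 2024. Simultaneous edge-colourings. arXiv:2411.04071.
- Fockaert, K.; Janssens, L.; and Demoen, B. 2013. On (an error in) the simultaneous Hall condition. Report CW632, KU Leuven.
- Garey, M., and Johnson, D. 1979. *Computers and Intractability*. Freeman.
- Guo, S.; Fang, E. X.; and Lu, J. 2026. Vector balancing via directional total variation. arXiv:2609.11189.
- Hall, P. 1935. On representatives of subsets. *J. London Math. Soc.* 10.
- Király, T.; Lau, L. C.; and Singh, M. 2012. Degree bounded matroids and submodular flows. *Combinatorica* 32.
- Kratochvíl, J.; Savický, P.; and Tuza, Z. 1993. One more occurrence of variables makes satisfiability jump from trivial to NP-complete. *SIAM J. Comput.* 22.
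- Kutz, M.; Elbassioni, K.; Katriel, I.; and Mahajan, M. 2008. Simultaneous matchings: hardness and approximation. *J. Comput. Syst. Sci.* 74.
- Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Madarasi, P. 2019. Matchings under distance constraints I. arXiv:1911.12432.
- Reed, B., and Sudakov, B. 2002. Asymptotically the list colouring constants are 1. *J. Combin. Theory Ser. B* 86.
- Spielman, D., and Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- Tropp, J. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
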